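# Packing Rank-One Patterns Determines the Completable CP Rank up to an Optimal Additive Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study which deterministic sampling patterns $\Omega$ determine a generic tensor of order at least three and CP rank $r$, either uniquely or up to finitely many choices. Let $\tau$ be the largest number of disjoint subpatterns of $\Omega$ that are finitely completable at rank one. Let $\Delta$ bound the number of samples shared by two slices. If the fully observed tensor has finitely many CP decompositions, then $\tau\ge r$ is necessary for finite completability. We prove that $\tau\ge r+C\Delta\log|\Omega|$ is sufficient, for every pattern, format and rank, with an absolute constant $C$. The additive term is optimal up to the value of $C$. In the same range we characterize unique completability exactly. These results replace the deterministic criterion of Ashraphijuo and Wang, which we show is incorrect as stated. They give asymptotically optimal ranks for nonuniform random sampling, for expanding patterns and for all Latin squares.

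**Index Terms:** Tensor completion, CP rank, finite completability, unique completability, matroid packing, secant varieties.

## I. Introduction

Multi-way data are often modeled by tensors of low canonical polyadic (CP) rank, and often only some entries are available. No algorithm can recover the other entries unless the observed ones determine them. For a generic tensor, finiteness of the set of completions depends only on the rank and on the locations of the samples. This point of view was developed for matrices in [2], [3].

Ashraphijuo and Wang [1] took up the question for CP rank. Their main theorem states a necessary and sufficient counting condition on the pattern. From it they derive a bound of $O(n^2\max\{r,\log(nrd)\})$ random samples for order $d$, side $n$ and rank $r$. Section II-B gives a counterexample to that theorem.

For uniformly random patterns and fixed $r,d$, Hamaguchi and Tanigawa [5] later proved that $n\log n+O(n\log\log n)$ samples give uniqueness. Less is known for a prescribed pattern. Cruickshank, Mohammadi, Nixon and Tanigawa [4] give sufficient conditions through hypergraph rigidity, including one of packing type. Harris and Zhu [6] bound the error of approximate recovery on expanders. Mohammadi, Sidman and Theran [7] bound the algebraic matroid of a secant variety above by a matroid union, and study when equality holds.

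The closest general sufficient conditions are the tropical bound of Draisma [8] and the toric bound of Laface, Massarenti and Rischter [9, Theorem 2.13]. Evaluated on a sampling pattern, the latter is at most the number of samples in the sparsest slice divided by the dimension of the set of rank-one tensors. For evenly spread patterns this is a factor of order $n$ below the parameter count. For fully observed tensors, near-optimal ranks are known; see [10].

Let $\tau(\Omega)$ and $\Delta(\Omega)$ be as in the abstract. Let $R(\Omega)$ be the largest rank at which the samples determine the rank-one terms of a generic tensor up to finitely many choices. We treat three problems.

**Problem (i):** Determine $R(\Omega)$ from the combinatorics of $\Omega$.

Our main result, Theorem 1, shows that every pattern with at least two entries satisfies
$$\tau(\Omega)-4000\,\Delta(\Omega)\log_2|\Omega|\ \le\ R(\Omega)\ \le\ \tau(\Omega).$$
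The upper bound is the matroid union bound, and the lower bound is new. The theorem also gives a finer error term, which measures the matrices hidden inside $\Omega$. Theorem 2 shows that neither error term can be improved by more than a constant factor. The proof degenerates tangent spaces, as in [8]. It chooses the degeneration by weight splitting [12], and controls the limit by the stationarity argument of Ådlandsvik [11], which is also used in [10].

**Problem (ii):** Determine $R(\Omega)$ when entries are sampled independently with unequal probabilities.

Theorem 3 shows that $R(\Omega)$ is close to a fractional packing number of the probabilities.

**Problem (iii):** Decide when the completion is unique.

Theorem 4 gives a necessary and sufficient condition in the range of Theorem 1, less its top rank. As in [5], the step from dimension to uniqueness uses a theorem of Massarenti and Mella [16].

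Section II fixes notation. Sections III, IV and V treat the three problems in order. Section VI applies the results to explicit patterns, and Section VII concludes.

## II. Background

### A. Preliminaries and Notations

Fix $d\ge3$ and $n_1,\dots,n_d\ge2$. Put $\mathcal I=[n_1]\times\dots\times[n_d]$ and $N=|\mathcal I|$. A *pattern* is a set $\Omega\subseteq\mathcal I$. A *slice* consists of the entries with a given value of one coordinate, and $V$ is the set of all slices. For $e\in\mathcal I$, let $a_e\in\{0,1\}^V$ indicate the $d$ slices that contain $e$. For $H\subseteq\mathcal I$, define
$$L_H=\{(\langle\xi,a_e\rangle)_{e\in H}:\xi\in\mathbb C^V\},\qquad \rho(H)=\dim L_H,\qquad \rho=\rho(\mathcal I)=\sum_i n_i-d+1 .$$

Products of vectors are taken entrywise, and $1_e$ is a unit vector. For a subspace $Y\subseteq\mathbb C^E$ and $S\subseteq E$, we write $Y[S]$ for the vectors of $Y$ supported in $S$.

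A rank-one tensor has the form $t(e)=p^{a_e}=\prod_{v\ni e}p(v)$ with $p\in\mathbb C^V$. A tuple $(t_1,\dots,t_r)$ is *generic* if the coordinates of its factors $p_1,\dots,p_r$ are algebraically independent over $\mathbb Q$. This holds for almost all real factors. Any two generic $r$-tuples are related by a field automorphism of $\mathbb C$.

The sampled tensor is $\mathcal U=t_1+\dots+t_r$ with generic real factors. A *completion* is a real tensor of rank at most $r$ that agrees with $\mathcal U$ on $\Omega$.

Let $f_r(H)$ be the largest number of algebraically independent polynomials among $\sum_{l\le r}p_l^{a_e}$, $e\in H$. The Jacobian criterion gives
$$f_r(H)=\dim(t_1L_H+\dots+t_rL_H)\le r\rho(H). \tag{1}$$

**Definition 1.**

- $R(\Omega)$ is the largest $r\ge0$ with $f_r(\Omega)=r\rho$. By (1), this equality then holds for all smaller $r$.
- The *packing number* $\tau(\Omega)$ is the largest integer $\tau$ such that
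$$|\Omega\setminus H|\ge\tau\,(\rho-\rho(H))\quad\text{for all }H\subseteq\Omega. \tag{2}$$
- The *codegree* $\Delta(\Omega)$ is the largest number of entries of $\Omega$ common to two distinct slices from the first three modes.

Any three modes may be placed first. By Edmonds' base packing theorem [13], $\tau(\Omega)$ is the largest number of disjoint sets $H\subseteq\Omega$ with $\rho(H)=\rho$. It can be computed in deterministic polynomial time.

**Fact 1.** If permutations of the slices within each mode preserve $H$ and act transitively on it, then $\rho(H)-\rho(H\setminus S)\le |S|\rho(H)/|H|$ for all $S\subseteq H$.

Indeed, every base of $H$ has at least $\rho(H)-\rho(H\setminus S)$ elements in $S$. A uniformly random base has $|S|\rho(H)/|H|$ elements there on average.

### B. Problem Statement and a Motivating Example

We seek combinatorial conditions on $\Omega$ under which $\mathcal U$ has finitely many completions, or exactly one. The following example shows why a new criterion is needed.

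**Example 1.** Take the format $2\times2\times2$ with $r=2$, and observe three entries in each slice of the third mode. The constraint tensor of [1] then has two slices, which is the number $r(n_1+n_2)-r^2-r$ required by [1, Theorem 1]. In the notation of that paper, every nonempty set of these slices has $m_1=m_2=2$. The required inequality is $2(4-2-1)\ge t'$, and it holds for $t'\le2$. So that theorem asserts finite completability.

However, rank-two tensors of this format have dimension $8$, and only $6$ entries are observed. There are infinitely many completions. ∎

The error comes from [1, Lemma 3], which normalizes an $r\times r$ block of a factor matrix. For $d\ge3$ the CP model does not have this freedom.

## III. Deterministic Conditions for Finite Completability

Section III-A gives the necessary condition and two lemmas on limits of subspaces. Section III-B shows that an unexpected dependence among tangent spaces forces a dense matrix inside the pattern, and bounds the density of such matrices. Section III-C proves the main theorem and its sharpness.

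### A. Geometry

**Lemma 1.** If $r\le R(\Omega)$, then $\mathcal U$ is finitely completable. For $r\le R(\mathcal I)$ the converse holds. Moreover, $R(\Omega)\le\tau(\Omega)$.

*Proof.* The Zariski closure of the tensors of rank at most $r$ is irreducible of dimension $f_r(\mathcal I)\le r\rho$. Its projection to $\mathbb C^\Omega$ has dimension $f_r(\Omega)$. If these dimensions agree, the generic fiber is finite. Otherwise the constant rank theorem, applied at the real factors of $\mathcal U$, gives infinitely many real completions. This proves the first two claims.

If $f_r(\Omega)=r\rho$, then $r\rho\le|\Omega\setminus H|+f_r(H)\le|\Omega\setminus H|+r\rho(H)$ for all $H\subseteq\Omega$. Hence $r\le\tau(\Omega)$. ∎

The condition $r\le R(\mathcal I)$ says that the fully observed tensor has finitely many CP decompositions. By Kruskal's theorem [15], a generic rank-two tensor has only one, so $R(\mathcal I)\ge2$.

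Fix $\xi\in\mathbb Z^V$ that is orthogonal to no nonzero vector $\sum_e\varepsilon_ea_e$ with all $\varepsilon_e\in\{0,\pm1\}$. Put $w(e)=\langle\xi,a_e\rangle$. For such coefficients,
$$\sum_e\varepsilon_ew(e)=0\ \Longrightarrow\ \sum_e\varepsilon_ea_e=0. \tag{3}$$
In particular, the values $w(e)$ are distinct. For $z>0$, the vector $z^w=(z^{w(e)})_e$ is a rank-one tensor.

Let $\alpha\in\mathbb R^E$. For $0\ne y\in\mathbb C^E$, the vector $\mathrm{in}_\alpha(y)$ keeps those nonzero entries of $y$ at which $\alpha$ is largest, and is zero elsewhere. For a subspace $Y$, let $\mathrm{in}_\alpha Y$ be the span of all $\mathrm{in}_\alpha(y)$ with $0\neq y\in Y$. The following standard properties follow from the definition and an echelon basis of $Y$ ordered by $\alpha$.

**Fact 2.**

1. $z^\alpha Y\to\mathrm{in}_\alpha Y$ in the Grassmannian as $z\to\infty$.
2. The part of any $u\in\mathrm{in}_\alpha Y$ on a level set of $\alpha$ is either zero or equal to $\mathrm{in}_\alpha(y)$ for some $y\in Y$.
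3. The operation $\mathrm{in}_\alpha$ preserves inclusions. It commutes with automorphisms of $\mathbb C$ and with multiplication by a vector that has no zero entry.

The next lemma uses a polyhedral form of weight splitting [12].

**Lemma 2.** Let $E\subseteq\mathcal I$, let $M,W\subseteq\mathbb C^E$ be subspaces, and let $s$ be a positive integer. Suppose that
$$\dim W[S]+s\dim M[S]\le|S|\quad\text{for all }S\subseteq E. \tag{4}$$
Then $w|_E=\alpha+\beta$ for some $\alpha,\beta\in\mathbb R^E$ with the following property. For every nonzero $y\in M$, the vector $\mathrm{in}_\alpha(y)$ has at least $s$ nonzero entries outside
$$Z=\{e\in E:1_e\in\mathrm{in}_{-\beta}W\}.$$

*Proof.* Consider two matroids on $E$. The first is represented by the coordinate functionals on $M$, and the second by the classes of the $1_e$ in $\mathbb C^E/W$. Their rank functions satisfy
$$\mathrm{rk}_1(E\setminus S)=\dim M-\dim M[S],\qquad \mathrm{rk}_2(S)=|S|-\dim W[S].$$
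Let $Q_1$ be the base polytope of the first matroid and $Q_2$ the independence polytope of the second.

By the polymatroid intersection theorem [14], the maximum of $x(E)$ over $x\ge0$ with $x(S)\le\min\{s\,\mathrm{rk}_1(S),\mathrm{rk}_2(S)\}$ for all $S$ equals
$$\min_S\big(s\,\mathrm{rk}_1(E\setminus S)+\mathrm{rk}_2(S)\big).$$
By (4) this minimum is $s\dim M$. Thus $sQ_1\cap Q_2\neq\emptyset$.

Let $x$ maximize $w$ on $sQ_1\cap Q_2$. The normal cone of an intersection of polyhedra is the sum of their normal cones. Hence $w|_E=\alpha+\beta$, where $x$ maximizes $\alpha$ on $sQ_1$ and $\beta$ on $Q_2$. So $x/s$ is a convex combination of bases of maximum $\alpha$-weight in the first matroid. Likewise, $x$ is a convex combination of independent sets of maximum $\beta$-weight in the second.

*The vector $x$ vanishes on $Z$.* Let $e\in Z$. By Fact 2(2), in the second matroid $e$ is spanned by elements of strictly larger $\beta$-weight. If $e$ lies in an independent set $J$, one of these elements is not spanned by $J\setminus\{e\}$. Exchanging it for $e$ increases the weight. So no independent set of maximum weight contains $e$.

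*Every base $B$ of maximum $\alpha$-weight meets $S=\operatorname{supp}\mathrm{in}_\alpha(y)$.* Take $e\in S$ and expand its coordinate functional in the base $B$. Only elements $e'$ with $\alpha(e')\ge\alpha(e)$ occur, since otherwise an exchange would increase the weight. As $y(e)\ne0$, one of these elements has $y(e')\ne0$. That element belongs to $S$.

It follows that $x(S\setminus Z)=x(S)\ge s$. Every coordinate of $x\in Q_2$ is at most $1$, so $|S\setminus Z|\ge s$. ∎

In the next two lemmas, $E\subseteq\mathcal I$, the subspace $M\subseteq\mathbb C^E$ is spanned by rational vectors, and
$$W_j=t_1M+\dots+t_jM$$
for generic $t_1,t_2,\dots$. The following lemma applies the stationarity argument of [10], [11] after passing to a limit.

**Lemma 3.** Let $\gamma\in\mathbb R^E$, let $0\le j\le k$, and put $Z=\{e:1_e\in\mathrm{in}_\gamma W_k\}$. If a vector of $\mathrm{in}_\gamma W_j$ has a nonzero entry outside $Z$, then it has at least $k-j+2$ such entries.

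*Proof.* Let $S\neq\emptyset$ be the part of its support outside $Z$. Keep $S$ and $Z$ fixed, and regard
$$Y_i=(\mathrm{in}_\gamma W_i+\mathbb C^Z)[S]$$
as a symmetric function of $(t_1,\dots,t_i)$. We have $Y_j\ne0$ and $Y_i\subseteq Y_{i+1}$. Since $M$ is rational, Fact 2(3) shows that $\dim Y_i$ is the same for all generic tuples.

Suppose that $\dim Y_i=\dim Y_{i+1}$ for some $j\le i\le k$. Then all $i$-subtuples of a generic $(i+1)$-tuple give the same space. Any two generic $i$-tuples can be connected by such single exchanges, through a third tuple that is jointly generic with each of them. Hence $Y_i$ does not depend on the generic tuple.

The tensor $g=2^w$ has rational factors, so $(gt_1,\dots,gt_i)$ is also generic. By Fact 2(3), $gY_i=Y_i$. The entries of $g$ are distinct, so the nonzero space $Y_i$ contains some $1_e$ with $e\in S$. But $Y_i\subseteq\mathrm{in}_\gamma W_k$, so $e\in Z$, a contradiction.

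Therefore $1\le\dim Y_j<\dim Y_{j+1}<\dots<\dim Y_{k+1}\le|S|$. ∎

### B. Hidden Matrices

**Definition 2.** A *hidden matrix* is a nonempty set $G\subseteq\mathcal I$ with two partitions, into rows and into columns, and vectors $b_i,c_j\in\mathbb Z^V$ such that
$$a_e=b_i+c_j\quad\text{whenever $e$ lies in row $i$ and column $j$.}$$
It is *$m$-dense* if every row and every column has at least $m$ entries. For $\Omega\neq\emptyset$, let $\mu(\Omega)$ be the largest $m\le\rho$ such that $\Omega$ contains an $m$-dense hidden matrix.

The vectors $a_e$ are distinct, so a row and a column share at most one entry. Thus $G$ is the edge set of a simple bipartite graph. Since $p^{a_e}=p^{b_i}p^{c_j}$, the entries of $\mathcal U$ on $G$ are entries of a matrix of rank at most $r$. Unfoldings are examples of hidden matrices, and the proof of Theorem 2 uses a different kind.

**Lemma 4.** Let $r,m\ge1$ and $k=r+m-2$. Suppose that
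$$\dim W_k[S]+(m+1)\dim M[S]\le|S|\quad\text{for all }S\subseteq E. \tag{5}$$
If the sum $t_1M+\dots+t_rM$ is not direct, then $E$ contains an $(m+1)$-dense hidden matrix, and $m+1\le\dim M$.

*Proof.* By symmetry, $t_rM\cap W_{r-1}\ne0$. This condition is the vanishing of certain minors. The factors of $t_r$ are algebraically independent over the field generated by the earlier factors, so these minors vanish identically in the factors of $t_r$. In particular,
$$z^wM\cap W_{r-1}\ne0\quad\text{for all }z>0 .$$

Apply Lemma 2 with $W=W_k$ and $s=m+1$ to obtain $\alpha,\beta,Z$. Multiplying by $z^{-\beta}$ gives $z^\alpha M\cap z^{-\beta}W_{r-1}\ne0$. Let $z\to\infty$ and take a limit point of unit vectors in these intersections. By Fact 2(1) we obtain
$$0\ne u\in\mathrm{in}_\alpha M\cap\mathrm{in}_{-\beta}W_{r-1}.$$

Put $G=\operatorname{supp}(u)\setminus Z$. Let its rows be the level sets of $\alpha$ on $G$, and its columns those of $\beta$.

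By Fact 2(2) and Lemma 2, each nonzero part of $u$ on a level set of $\alpha$ has at least $m+1$ entries in $G$. So $G\neq\emptyset$, and every row has at least $m+1$ entries. These parts are linearly independent vectors of $\mathrm{in}_\alpha M$, so there are at most $\dim M$ rows.

The part of $u$ on a level set of $\beta$ lies in $\mathrm{in}_{-\beta}W_{r-1}$. By Lemma 3, every column has at least $k-(r-1)+2=m+1$ entries.

View $G$ as a bipartite multigraph on its rows and columns. Along any cycle, the alternating sum of $w=\alpha+\beta$ is zero. By (3), so is the alternating sum of the $a_e$. We may therefore solve $a_e=b_i+c_j$ in integer vectors along a spanning forest, and the equation then holds on every edge. Thus $G$ is a hidden matrix. Each column meets at least $m+1$ distinct rows, so $m+1\le\dim M$. ∎

We next bound the density of a hidden matrix. The proof starts from the usual induction for the edge-isoperimetric inequality in the hypercube.

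**Lemma 5.** If $|\Omega|\ge2$, then $\mu(\Omega)\le2000\,\Delta(\Omega)\log_2|\Omega|$.

*Proof.* Put $\Delta=\Delta(\Omega)$ and $D=1000\Delta$. We claim that a subgraph of a hidden matrix in $\Omega$ with $\nu$ vertices has at most $D\nu\log_2\nu$ edges. This suffices, because an $m$-dense hidden matrix with $m\ge2$ has at least $m\nu/2$ edges and $\nu\le|\Omega|$.

Take a counterexample with $\nu$ minimal, and put $\lambda=\log_2\nu$. After deleting edges, we may assume that it has $\lfloor D\nu\lambda\rfloor+1\le\frac43D\nu\lambda$ edges. By minimality, the number of edges leaving a set of $a$ vertices, $0<a<\nu$, exceeds
$$D\nu\lambda-Da\log_2a-D(\nu-a)\lambda=Da\log_2(\nu/a). \tag{6}$$
In particular, every degree exceeds $D\lambda$. The graph is simple, so $\nu>1000$, and hence $4<\lambda\le\sqrt\nu$.

Set $\phi(i)=b_i$ on rows and $\phi(j)=-c_j$ on columns. The values of $\phi$ at the two ends of an edge $e$ differ by $a_e$. A *cut* is a pair $c=(v,h)$, where $v$ is a slice from the first three modes and $h\in\mathbb Z$, such that $\{\phi_v\ge h\}$ and $\{\phi_v<h\}$ are both nonempty. Let $A_c$ be a smaller one of these two sides, and put $\ell_c=\log_2(\nu/|A_c|)\in[1,\lambda]$.

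Every edge crosses exactly three cuts, one from each of the three modes. At most $\Delta$ edges cross any two given cuts. Define $\sigma(i)=\sum_{c:\,i\in A_c}\ell_c$ for each vertex $i$. Summing (6) over all cuts gives
$$\sum_i\sigma(i)=\sum_c|A_c|\ell_c\le4\nu\lambda. \tag{7}$$
So at least $\nu/2$ vertices have $\sigma\le8\lambda$. Along an edge, $\sigma$ changes by at most $3\lambda$. Hence more than $D\nu\lambda/4$ edges have $\sigma\le11\lambda$ at both ends.

Each such edge crosses two cuts $c,c'$ whose smaller sides contain the same end $i$. We count the possible pairs $\{c,c'\}$. Call a cut *large* if $|A_c|\ge\sqrt\nu$, and *small* otherwise.

- *Both cuts are large.* By concavity of $a\log_2(\nu/a)$, a large cut has $|A_c|\ell_c\ge\min\{\sqrt\nu\lambda/2,\ \nu/2\}=\sqrt\nu\lambda/2$. By (7) there are at most $8\sqrt\nu$ large cuts, and so at most $32\nu$ pairs.
- *At least one cut is small.* A vertex $i$ with $\sigma(i)\le11\lambda$ lies in $A_c$ for at most $11\lambda$ cuts, of which at most $22$ are small. This gives at most $242\nu\lambda$ pairs.

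Therefore $250\Delta\nu\lambda=D\nu\lambda/4<\Delta(32\nu+242\nu\lambda)$, which contradicts $\lambda>4$. ∎

### C. Algebraic Independence

**Theorem 1.** Every pattern $\Omega$ with $|\Omega|\ge2$ satisfies
$$\tau(\Omega)-2\mu(\Omega)+1\ \le\ R(\Omega)\ \le\ \tau(\Omega),\qquad \mu(\Omega)\le\min\{\rho,\ 2000\,\Delta(\Omega)\log_2|\Omega|\}.$$
Thus a generic tensor of rank $r$ is finitely completable if $r\le\tau(\Omega)-2\mu(\Omega)+1$. It is not finitely completable if $\tau(\Omega)<r\le R(\mathcal I)$.

*Proof.* By Lemmas 1 and 5, only the lower bound on $R(\Omega)$ remains. Put $\tau=\tau(\Omega)$, $m=\mu(\Omega)\geq 1$ and $r=\tau-2m+1$. We may assume that $r\ge1$. Put $k=r+m-2$, so that $k+m+1=\tau$. Taking $H=\Omega$ in (2) gives $\rho(\Omega)=\rho$.

Let $F\subseteq\Omega$ be maximal under inclusion subject to $f_r(F)=r\rho(F)$. Such a set exists because the empty set qualifies. It suffices to show that $F=\Omega$, so suppose otherwise.

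For $E\subseteq\Omega\setminus F$, let $M_E$ consist of the restrictions to $E$ of the vectors in $L_\Omega$ that vanish on $F$. This space is spanned by rational vectors. Define
$$\psi(E)=|E|-\dim(t_1M_E+\dots+t_kM_E)-(m+1)\dim M_E .$$
Since $\dim M_{\Omega\setminus F}=\rho-\rho(F)$, inequality (2) gives
$$\psi(\Omega\setminus F)\ge|\Omega\setminus F|-\tau(\rho-\rho(F))\ge0=\psi(\emptyset).$$
So $\psi$ has a nonempty maximizer $E$. Put $M=M_E$ and $W_k=t_1M+\dots+t_kM$.

For $S\subseteq E$, restriction to $E\setminus S$ maps $M$ and $W_k$ onto the corresponding spaces for $E\setminus S$. The kernels are $M[S]$ and $W_k[S]$. Hence
$$0\le\psi(E)-\psi(E\setminus S)=|S|-\dim W_k[S]-(m+1)\dim M[S],$$
which is (5). If the sum $t_1M+\dots+t_rM$ were not direct, Lemma 4 would give $\mu(\Omega)\ge m+1$. So the sum is direct.

Now let $u_1,\dots,u_r\in L_\Omega$ satisfy $\sum_lt_lu_l=0$ on $F\cup E$. Since $f_r(F)=r\rho(F)$, each $u_l$ vanishes on $F$. Thus $u_l|_E\in M$, and directness gives $u_l|_E=0$. By (1), $f_r(F\cup E)=r\rho(F\cup E)$. This contradicts the maximality of $F$. ∎

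**Remark 1.** In particular, $R(\Omega)=(1-o(1))\tau(\Omega)$ whenever $\Delta(\Omega)\log|\Omega|=o(\tau(\Omega))$. No regularity of the pattern or balance of the format is assumed, and the rank may exceed every $n_i$.

The next theorem shows that the gap $\tau-R$ can be of order $\Delta\log|\Omega|$ at every scale of codegree. By Theorem 1, the gap is then also of order $\mu$.

**Theorem 2.** For all integers $\delta\ge1$ and $m\ge\max\{1,\log_2\delta\}$ there is a three-way pattern $\Omega$ with $\delta\le\Delta(\Omega)\le2\delta$ and
$$\tau(\Omega)\ge\frac{m\delta}{2}\ge\frac{\Delta(\Omega)\log_2|\Omega|}{28},\qquad R(\Omega)=1 .$$

*Proof.* Index the first mode by $X=\mathbb Z_{2m+1}$, and put $q=(2m+1)\delta$. Let
$$\Omega_1=\{(y+z\bmod(2m+1),\ y,\ z):y,z\in\mathbb Z_q\},$$
$$\Omega_2=\{(x,\ (A,i),\ (A\cup\{x\},j)):A\subset X,\ |A|=m,\ x\notin A,\ i,j\in[\delta]\}.$$
Identify one second-mode index of $\Omega_2$ with one of $\Omega_1$. Keep all their other second-mode and third-mode indices distinct, and put $\Omega=\Omega_1\cup\Omega_2$. Then $\delta\le\Delta(\Omega)\le2\delta$, and
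$$|\Omega|\le\delta^2\big((2m+1)^2+(m+1)4^m\big)\le2^{7m}.$$

Through its last two coordinates, $\Omega_2$ is a connected $(m+1)\delta$-regular bipartite graph. Let $\nu$ be its number of vertices. It is a hidden matrix, with the linearly independent vectors
$$b_{(A,i)}=1_{(A,i)}-\sum_{x\in A}1_x,\qquad c_{(A',j)}=1_{(A',j)}+\sum_{x\in A'}1_x .$$
Hence $\rho(\Omega_2)=\nu-1$. The dimension of the rank-two matrices gives $f_2(\Omega_2)\le2\nu-4$.

Suppose that $\eta_1(x)+\eta_2(y)+\eta_3(z)=0$ on $\Omega_1$. Comparing $y$ with $y+1$ and varying $z$ shows that $\eta_1(x+1)-\eta_1(x)$ is constant. This constant is zero because $X$ is a finite cycle. So each $\eta_i$ is constant on the indices of $\Omega_1$, and $\rho(\Omega_1)=2q+2m-1$.

If the equation also holds on $\Omega_2$, connectivity and the shared index make each $\eta_i$ constant on its whole mode. Counting slices, we obtain
$$\rho(\Omega)=\rho=\rho(\Omega_1)+\rho(\Omega_2).$$
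Thus $f_2(\Omega)\le2\rho(\Omega_1)+2\nu-4<2\rho$, and $R(\Omega)=1$.

Fact 1 applies to each $\Omega_i$ separately. We have $|\Omega_1|/\rho(\Omega_1)\ge q/3\ge(m+1)\delta/2$ and $|\Omega_2|/\rho(\Omega_2)\ge(m+1)\delta/2$. Ranks add over the two parts, so $\tau(\Omega)\ge\lfloor(m+1)\delta/2\rfloor\ge m\delta/2$. ∎

## IV. Probabilistic Conditions for Finite Completability

Suppose that each entry $e$ is sampled independently with probability $\pi_e$. Write $\pi(S)=\sum_{e\in S}\pi_e$, and define
$$\tau^*=\min_{H\subseteq\mathcal I,\ \rho(H)<\rho}\ \frac{\pi(\mathcal I\setminus H)}{\rho-\rho(H)} .$$
Let $\Delta^*$ be the largest value of $\pi(v\cap v')$ over distinct slices $v,v'$ from the first three modes. A *flat* is a set $H\subseteq\mathcal I$ to which no entry can be added without increasing $\rho(H)$. The next lemma is the contraction argument of [17], extended to matroids in [18]. We include the short proof.

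**Lemma 6.** Let $\tau^*>0$ and let $j\ge1$ be an integer. At most $N^{2j}$ flats $H$ satisfy $\pi(\mathcal I\setminus H)\le j\tau^*$.

*Proof.* Start from the empty flat. While its corank $q$ exceeds $j$, add an entry outside it, chosen with probability proportional to $\pi$, and take the flat spanned. The available weight is at least $q\tau^*$. So a step starting inside a given flat $H$ of the statement leaves $H$ with probability at most $j/q$.

The final flat therefore lies in $H$ with probability at least $\prod_{q=j+1}^{\rho}(1-j/q)\ge\rho^{-j}$. It has corank at most $j$, so it lies in at most $(N+1)^j$ flats. The number of flats $H$ is thus at most $(\rho(N+1))^j\le N^{2j}$. ∎

**Theorem 3.** If $\tau^*\ge16\ln N$, then with probability at least $1-1/N$,
$$|R(\Omega)-\tau^*|\le4\sqrt{\tau^*\ln N}+4000\,(6\Delta^*+3\log_2N)\log_2N .$$

*Proof.* Put $\epsilon=4\sqrt{\ln N/\tau^*}\le1$. For a proper flat $H$, let $j=\lceil\pi(\mathcal I\setminus H)/\tau^*\rceil$. Then $\pi(\mathcal I\setminus H)\ge j\tau^*/2$, and Chernoff's bound gives
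$$\Pr\big[\,|\Omega\setminus H|<(1-\epsilon)\pi(\mathcal I\setminus H)\,\big]\le N^{-4j}.$$
By Lemma 6, these probabilities sum to at most $2N^{-2}$. Suppose that none of these events occurs. Replacing a set in (2) by the flat it spans then shows that $\tau(\Omega)\ge\lfloor(1-\epsilon)\tau^*\rfloor$.

Chernoff's bound for a set attaining $\tau^*$ gives $\tau(\Omega)\le(1+\epsilon)\tau^*$, except with probability at most $N^{-5}$.

A sum of independent indicators exceeds $x$ with probability at most $2^{-x}$ when $x$ is at least six times its mean. There are at most $3N/2$ intersecting pairs of slices in the first three modes. Hence $\Delta(\Omega)\le6\Delta^*+3\log_2N$, except with probability at most $\frac32N^{-2}$.

Since $N\ge8$, the total failure probability is at most $1/N$. Theorem 1 completes the proof. If $|\Omega|<2$, use $R(\Omega)=\tau(\Omega)=0$ instead. ∎

**Remark 2.** Thus $R(\Omega)=(1+o(1))\tau^*$ with high probability whenever $\tau^*\gg\Delta^*\log N+\log^2N$. For uniform probability $p$ and $n_1=\dots=n_d=n$, Fact 1 gives $\tau^*=pn^d/\rho$, while $\Delta^*=pn^{d-2}$. For fixed $d$ and $r\gg\log^2n$, an expected $(1+o(1))dnr$ samples therefore suffice. The bound stated in [1] has order $n^2r$.

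## V. Deterministic Conditions for Unique Completability

We use two known results. Let $X\subset\mathbb P^K$ be an irreducible complex variety of dimension $n$ that lies in no hyperplane.

**Lemma 7** (Massarenti and Mella [16, Theorem 1.5]). Suppose that $(r+1)n+r\le K$, that the variety of $(r+1)$-secant planes to $X$ has dimension $(r+1)n+r$, and that the Gauss map of $X$ is generically finite. Then a general point in the span of $r$ general points of $X$ lies on only one $(r-1)$-plane spanned by $r$ points of $X$.

**Lemma 8** (trisecant lemma; see [19]). If $r\le K-n$, then the span of $r$ general points of $X$ meets $X$ only in those points.

**Theorem 4.** Let $2\le r\le\tau(\Omega)-2\mu(\Omega)$. A generic real tensor of rank $r$ is uniquely completable if and only if both of the following hold:

(i) The vectors $a_e$, $e\in\Omega$, have rank $\rho$ over $\mathbb F_2$.

(ii) There is no partition of $\Omega$ into nonempty sets $\Omega_1,\Omega_2$ with $\rho(\Omega_1)+\rho(\Omega_2)=\rho$.

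*Proof.* By Theorem 1, $f_j(\Omega)=j\rho$ for all $j\le r+1$.

Let $g$ be a real rank-one tensor equal to $1$ on $\Omega$. Every slice meets $\Omega$, so $g$ has no zero entry. Since $\rho(\Omega)=\rho$, taking logarithms shows that $|g|=1$ everywhere. The signs of $g$ have the form $(-1)^{\langle\eta,a_e\rangle}$, and the full set of vectors $a_e$ has rank $\rho$ over $\mathbb F_2$. Hence (i) holds exactly when $g=1$ is the only such tensor.

*Sufficiency.* Let $X\subset\mathbb P(\mathbb C^\Omega)$ be the closure of the restricted rank-one tensors. It is irreducible of dimension $\rho-1$. It lies in no hyperplane, because the monomials $p^{a_e}$ are distinct. The equality $f_{r+1}(\Omega)=(r+1)\rho$ gives the first two hypotheses of Lemma 7.

The affine tangent space at a general point $t$ is $tL_\Omega$. If $tL_\Omega=t'L_\Omega$, then $L_\Omega$ is invariant under multiplication by $t'/t$. It therefore splits as a direct sum along the level sets of $t'/t$. By (ii), $t'/t$ is constant on $\Omega$. So the Gauss map is generically injective, and Lemma 7 applies. Lemma 8 applies as well, since $X$ has codimension $|\Omega|-\rho\ge r\rho$.

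Let $t_1'+\dots+t_r'$ be a completion. The observed entries have transcendence degree $r\rho$. Hence $(t'_l|_\Omega)_{l\le r}$ is a generic point of the $r$-th power of the cone over $X$. By Lemmas 7 and 8, after reordering, $t'_l|_\Omega$ is proportional to $t_l|_\Omega$ for each $l$. These vectors are linearly independent and have the same sum, so $t_l'=t_l$ on $\Omega$. Applying (i) to $g=t_l'/t_l$ gives $t_l'=t_l$ everywhere.

*Necessity.* If (i) fails, take a real rank-one tensor $g\ne1$ that equals $1$ on $\Omega$. Replacing $t_1$ by $gt_1$ gives a second completion.

Suppose that (i) holds and (ii) fails. Then $L_\Omega=L_{\Omega_1}\oplus L_{\Omega_2}$. The corresponding splitting also holds over $\mathbb F_2$, because the ranks of the two parts modulo $2$ sum to at most $\rho$, which is the rank of $\Omega$ modulo $2$. Treating logarithms and signs separately, we find a real rank-one tensor $t'$ without zero entries that equals $t_1$ on $\Omega_1$ and $t_2$ on $\Omega_2$.

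Put $t''=t_1t_2/t'$. This is a rank-one tensor, and $t'+t''=t_1+t_2$ on $\Omega$. We have $t'\notin\{t_1,t_2\}$, whereas the rank-two decomposition of $t_1+t_2$ is unique [15]. So $t'+t''\ne t_1+t_2$, and this gives a second completion. ∎

## VI. Explicit Patterns and Comparisons

The packing number can be bounded from the two-mode marginals of the pattern. Let $\deg v=|\Omega\cap v|$, and assume that it is positive for every slice. For modes $i\neq j$, let $B_{ij}$ be the $n_i\times n_j$ matrix with entries $|\Omega\cap v\cap v'|/\sqrt{\deg v\deg v'}$. Its largest singular value is $1$. Let $\theta$ be the largest second singular value among these matrices.

**Lemma 9.** If $(d-1)\theta<1$, then
$$\tau(\Omega)\ge\left\lfloor\frac{1-(d-1)\theta}{\max_{e\in\Omega}\sum_{v\ni e}1/\deg v}\right\rfloor .$$

*Proof.* Let $A$ be the matrix with rows $a_e$, $e\in\Omega$, and with column $v$ divided by $\sqrt{\deg v}$. Then $A^\top A$ has identity diagonal blocks and off-diagonal blocks $B_{ij}$. The $d$ vectors $(\sqrt{\deg v})_v$, each restricted to one mode, span an invariant subspace with eigenvalues $d,0,\dots,0$. On its orthogonal complement, all eigenvalues are at least $1-(d-1)\theta$.

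Hence $\rho(\Omega)=\rho$, and the orthogonal projector $P=A(A^\top A)^+A^\top$ onto $L_\Omega$ satisfies
$$P_{ee}\le\frac{\sum_{v\ni e}1/\deg v}{1-(d-1)\theta}.$$
Finally, $\rho-\rho(\Omega\setminus S)=\dim L_\Omega[S]\le\sum_{e\in S}P_{ee}$ for every $S\subseteq\Omega$. This gives (2). ∎

Suppose that $n_1=\dots=n_d=n\to\infty$ and that every slice contains $\delta$ samples. If $d\theta=o(1)$ and $d\,\Delta(\Omega)\log|\Omega|=o(\delta)$, then Theorem 1 and Lemma 9 give
$$R(\Omega)=(1-o(1))\,|\Omega|/\rho .$$
So every such pattern asymptotically attains the parameter count.

**Example 2.** Let $\Omega\subset[n]^3$ be the set of $n^2$ triples of any Latin square. Here $\theta=0$ and $\Delta(\Omega)=1$. A generic tensor is therefore finitely completable whenever
$$r\le\lfloor n/3\rfloor-8000\log_2n .$$
No pattern with $n^2$ entries has $R(\Omega)>n^2/(3n-2)$. For comparison, the expression in [9, Theorem 2.13] is less than $1$ for these patterns.

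If $n$ is odd, the completion is unique throughout this range. To verify condition (i), suppose that $\langle\eta,a_e\rangle=0$ modulo $2$ on $\Omega$. Summing over the $n$ samples in a slice shows that $\eta$ is constant on each mode, so the rank is $3n-2$. This already settles $r=1$.

To verify condition (ii), note that $P_{ee'}=(cn-2)/n^2\ne0$, where $c$ is the number of coordinates in which $e$ and $e'$ agree. A partition as in (ii) would make $P$ block diagonal. ∎

## VII. Conclusions

The number of disjoint rank-one completable subpatterns determines the completable CP rank of any pattern up to an additive error $O(\Delta\log|\Omega|)$. This error is optimal up to a constant factor. Below the resulting bound, uniqueness is decided by two conditions on the incidence vectors that do not involve the rank.

The results do not decide completability for ranks inside the error window. That window can cover all ranks up to $\tau(\Omega)$ when the pattern contains a very dense hidden matrix. The constants have not been optimized, and the proofs do not provide an efficient completion algorithm.
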